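# LEARNABILITY AND CONVEXITY

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1985 Frandsen showed that finite sets of unit clauses can be learned from random examples and an inclusion oracle, and he asked for a simple characterisation of the learnable classes. We give one for unit clauses constrained by a background structure. The structure may be any structure with finitely many polynomial time relations, and the oracle may be asked about clauses and single objects.

Such a class is learnable in polynomial time without false positives if and only if the structure is convex, i.e., its universal theory is Horn. In the convex case least general generalisation suffices. In every other case any learner that avoids false positives needs $2^{s^{\Omega(1)}}$ oracle calls for concepts of size $s$. This result uses no unproved assumption.

When false positives are allowed, the same characterisation holds for structures with polynomial time satisfiability and entailment, assuming local pseudorandom generators with polynomial stretch. We also prove, unconditionally, that DNF formulae are PAC learnable in polynomial time with implicant (subset) queries if and only if they are so learnable with membership queries.

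## 1. Introduction

Valiant's learner [24] may ask whether a partial assignment forces the unknown formula to be true. This is a question about inclusion, later called a subset query by Angluin [1]. Frandsen [11] carried the model over to predicate logic and learned finite sets of unit clauses by least general generalisation, an operation due to Plotkin [22] and Reynolds. He ended by asking for a completeness result. He expected this to be difficult, because it would involve exhibiting an unlearnable class.

We recall the later work that bears on his question (Table 1 gives an overview). Page and Frisch [21] learned single atoms constrained by background knowledge. Arimura, Ishizaka and Shinohara [5] learned unions of atoms when there are enough function symbols. Bshouty et al. [6] showed that subset and superset queries together suffice to learn all circuits.

The main negative results concern weaker oracles. DNF is hard to learn from examples under cryptographic assumptions [10,25]. Angluin and Kharitonov [3] proved that membership queries do not help with DNF if non-uniform one-way functions exist. Dalmau [9] and Chen and Valeriote [8] classified, under cryptographic assumptions, the finite structures over which a single conjunctive query is learnable with membership queries. Hanneke, Mehrotra, Velegkas and Zampetakis [14] characterised learning with membership queries and without false positives by means of compression schemes.

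Two basic lower bound arguments in this line fail for an inclusion oracle, because that oracle can search. A single hidden exception, as in [14], is located by binary search. The digital signatures of [3] can be forged bit by bit in the same way.

We prove lower bounds that withstand the inclusion oracle, and use them to answer Frandsen's question for a broad family of classes. Fix a structure $\mathfrak A$ with finitely many polynomial time relations. Let $C(\mathfrak A)$ consist of the finite sets of clauses
$$P(x_1,\dots,x_n)\leftarrow \beta_1,\dots,\beta_m,$$
where the $\beta_j$ are atoms of $\mathfrak A$ in the variables of the head. The oracle accepts such clauses and single objects. Following Nelson and Oppen [20], we call $\mathfrak A$ *convex* if a conjunction of atoms that entails a nonempty disjunction of atoms always entails one of the disjuncts. Our results are these.

1) $C(\mathfrak A)$ is learnable without false positives if and only if $\mathfrak A$ is convex. The lower bound is unconditional, and it allows arbitrary hypotheses and unlimited computation (Theorems 1 and 4).

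2) If $\mathfrak A$ has polynomial time satisfiability and entailment, and local pseudorandom generators with polynomial stretch exist, then convexity is necessary also when false positives are allowed (Theorems 2 and 4). The condition on $\mathfrak A$ cannot be dropped (Theorem 5).

3) For polynomial time PAC learning of DNF, implicant queries are no stronger than membership queries. This is unconditional (Theorem 3).

4) Frandsen's own class becomes unlearnable when the supply of function symbols is finite and there are at least two ground terms. This is unconditional without false positives, and otherwise rests on the same generators (Theorem 6).

The positive half of 1) is an adaptation of Frandsen's argument. Our contribution is the converse: within this family, wherever his method fails to learn without false positives, every method fails.

**TABLE 1**

| | Frandsen | Angluin, Kharitonov | Chen, Valeriote | Hanneke et al. | This paper |
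|---|---|---|---|---|---|
| Oracle for single objects | x | x | x | x | x |
| Oracle for inclusion | x | | | | x |
| Conditional lower bounds | | x | x | | x |
| Unconditional lower bounds | | | | x | x |
| Classification of finite structures | | | x | | x |
| Classification of infinite structures | | | | | x |

## 2. Unlearnability of abstract concepts

We first recall the model of [11]. Then we isolate one property of a class and derive three lower bounds from it.

A **context** is a probability distribution $D$ on a countable set of words, the objects. For $h>1$, let $l_h$ be the least $l$ such that the objects of size at most $l$ have probability at least $1-1/h$. The context is **bounded** by a polynomial $p$ if $l_h\le p(h)$ for all $h$. The routine example$(h)$ returns an unlabelled object, drawn from $D$ conditioned on size at most $l_h$.

A **concept** $c$ is a description of a set of objects $\mathrm{ext}(c)$. Each class of concepts comes with a set of admissible queries, which includes the single objects. On a query $q$, the **oracle** for $c$ answers 1 if $\mathrm{ext}(q)\subseteq\mathrm{ext}(c)$, and 0 otherwise.

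A class is **learnable** if for every polynomial $p$ there is a probabilistic algorithm with the following property. For every context bounded by $p$, every $c$ in the class and every $h>1$, with probability at least $1-1/h$ it stops in time polynomial in $h$ and $\mathrm{size}(c)$, with a hypothesis $H$ whose error under $D$ is at most $1/h$. Any representation of hypotheses is allowed that can be evaluated in time polynomial in the sizes of the hypothesis and the object.

The class is **soundly learnable** if success also requires $\mathrm{ext}(H)\subseteq\mathrm{ext}(c)$. Soundness is part of Valiant's original definition. It is also forced by the general learning scheme of [11], which starts from the empty concept and only ever shrinks the set of errors.

Frandsen's definition admits every polynomial time program as a query, although his learner asks only about clauses and objects. Some restriction is necessary. Consider a program that accepts one known non-instance if a given Boolean formula is satisfiable, and rejects everything else. It runs in constant time, so unrestricted queries would give the learner an oracle for NP.

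An $r$-CNF is a conjunction of disjunctions of at most $r$ literals; *false* counts as one. We say that a class **contains the cube with degree $r$** if for every $n$ there are

- an object $e(z)$ for every $z\in\{0,1\}^n$,
- a concept $c_f$ for every DNF formula $f$ in $n$ variables,
- a **trace** $\tau(q)$ for every admissible query $q$, which is an $r$-CNF in $n$ variables or the symbol $*$,

such that the following conditions hold.

(C1) $e(z)\in\mathrm{ext}(c_f)$ if and only if $f(z)=1$.

(C2) The oracle for $c_f$ answers 1 to $q$ if and only if $\tau(q)\ne *$ and $\tau(q)$ implies $f$.

(C3) All $e(z)$ have the same size $L$, polynomial in $n$, and $\mathrm{size}(c_f)$ is polynomial in $n+\mathrm{size}(f)$.

The cube is **effective** if $e$ and $\tau$ are computable in polynomial time.

A distribution $U$ on $\{0,1\}^n$ gives a context $D_U$ as follows. Fix an object $o_0$, independent of $n$, and let $n$ be so large that $L>\mathrm{size}(o_0)$. Choose $o_0$ with probability $1-1/L$, and otherwise choose $e(z)$ with $z$ drawn from $U$. Then example$(h)$ returns $o_0$ when $h\le L$, and samples $D_U$ when $h>L$. All these contexts are bounded by the single polynomial $p(h)=h+\mathrm{size}(o_0)$. A learner run with $h=4L$ must achieve error at most $1/4$ under $U$, with probability at least $3/4$.

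Our first bound is an adversary argument in the tradition of Angluin [1,2]. We hide one exception, and use a code to ensure that every query large enough to search for it is refused for an unrelated reason. Codes were used for a related purpose in decision tree complexity by Raz et al. [23].

**Theorem 1**: Suppose a class contains the cube with some degree $r\ge1$. Then there is $\varepsilon>0$ such that, for arbitrarily large $s$, every sound learner needs $2^{s^\varepsilon}$ oracle calls for some concept of size at most $s$, some $h\le s$ and some context $D_U$. This holds regardless of running time.

**Proof**: By Gallager [12] there is $0<\delta<1$ such that, for every large $m$ divisible by 6, some binary linear code of length $m$ and distance at least $\delta m$ is defined by $m/2$ parity checks of 6 bits each. Its dimension is at least $m/2$. For large $w$ put
$$k=rw+1,\qquad m=6rw\,k^{r^2},\qquad n=mk,$$
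and fix such a code.

View a point of $\{0,1\}^n$ as a matrix with $m$ rows and $k$ columns. A row is *filled* if it has at most $r$ zeros, and *blank* if it has only zeros. A point is *legal* if every row is filled or blank and the blank rows form the support of a codeword. Let $U$ be the set of points with exactly $r$ zeros in every row, with the uniform distribution. These points are legal and have no blank row.

The illegal points are described by a DNF of size polynomial in $w$. Indeed, a row is neither filled nor blank exactly when it contains $r+1$ zeros and a one. In the absence of such rows, the first $r+1$ entries of a row tell whether it is blank, so each parity check involves only $6(r+1)$ variables.

We need the following fact.

(†) *An $r$-CNF $\psi$ that holds on at least a fraction $e^{-w}$ of $U$ has a legal solution with a blank row.*

To prove (†), put $\gamma=k^{-r^2}$. We fix rows step by step, and write $U'$ for the set of points of $U$ that agree with the fixed rows.

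Suppose some clause of $\psi$ fails somewhere in $U'$. As $\psi$ has positive density in $U'$, the clause mentions between 1 and $r$ unfixed rows. These rows have at most $1/\gamma$ possible joint values, and one of the values makes $\psi$ false. Fixing the best value therefore multiplies the density of $\psi$ by at least $1/(1-\gamma)>e^\gamma$. The density cannot exceed 1, so there are at most $w/\gamma$ steps. At the end $\psi$ holds on all of $U'$, and at most $rw/\gamma<m/2$ rows are fixed.

By the dimension bound, some nonzero codeword vanishes on the fixed rows. Take a point of $U'$ and blank out the rows in the support of that codeword. The resulting point $z$ is legal. On any $r$ variables it agrees with some point of $U'$, since the $r$ zeros of an unfixed row can be placed freely. Hence $z$ satisfies every clause of $\psi$, and (†) follows.

Now choose a list $I$ of $w$ independent uniform rows and, independently, a uniform point $a\in U$. Define
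$$g_I(z)=(z\text{ is illegal})\ \vee\ \bigvee_{j\le k}\ \bigwedge_{i\in I}z_{ij},\qquad f_{I,a}(z)=g_I(z)\wedge(z\ne a).$$
Multiplying out gives a DNF for $f_{I,a}$ of size polynomial in $w$. Since $w$ filled rows contain fewer than $k$ zeros, a legal point satisfies $g_I$ if and only if no row in $I$ is blank.

Compare the true oracle for $f_{I,a}$ with a reference oracle that does not depend on $I$ or $a$. The reference oracle treats a query $q$ as follows.

i) If $\tau(q)=*$, it answers 0. This is correct.

ii) If $\tau(q)$ has a legal solution with a blank row, it answers 0. Fix such a solution. It has at least $\delta m$ blank rows, and the answer is correct unless $I$ misses them all. This has probability at most $e^{-\delta w}$.

iii) Otherwise it answers 1. Every solution of $\tau(q)$ then satisfies $g_I$, so the answer is correct unless $a$ is a solution. By (†) this has probability less than $e^{-w}$.

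Run a sound learner in the context $D_U$ with $h=4L$, and cut it off after $T$ oracle calls. The run with the reference oracle is independent of $(I,a)$. Thus it coincides with the true run, using the same coins and examples, except with probability $Te^{-\delta w}$.

Every point of $U$ other than $a$ is positive. A successful hypothesis must therefore contain $e(z)$ for at least half of the points $z\in U$, and it must omit $e(a)$. A hypothesis independent of $a$ does both with probability at most $1/2$. So success within $T$ calls with probability $3/4$ requires $T\ge e^{\delta w}/4$. Both $h$ and the size of the concept are polynomial in $w$, and the theorem follows.

q.e.d.

When false positives are allowed, a lower bound needs an assumption, since the classes we consider are learnable if P = NP. We use the following standard one (see, e.g., [17]).

**Assumption G**: There are constants $\kappa$ and $\nu>0$ and maps $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\nu}\rceil}$ such that each output bit depends on at most $\kappa$ input bits, and polynomial size circuits have negligible advantage in distinguishing the output on a uniform seed from a uniform string.

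The next proof combines known devices: the tree construction of [13], the checking of a computation by a DNF [3], and the encoding of addresses from [10]. See also [4] for pseudorandom functions built from local generators. We arrange that the formula has so few zeros that the reduction can list them, while the learner cannot.

**Theorem 2**: Under Assumption G, a class that contains an effective cube is not learnable.

**Proof**: Composing the generator a constant number of times, we may assume that it maps $\lambda$ bits to $\lambda$ blocks $G^1,\dots,G^\lambda$ of $\lambda$ bits each, still with constant locality $\kappa$. Let $\lambda$ be a power of two, and let $t$ be a constant to be chosen later. For a seed $\sigma$ and $u\in\{1,\dots,\lambda\}^t$, let $F_\sigma(u)$ be the first bit of
$$G^{u_t}(\cdots G^{u_1}(\sigma)\cdots).$$
The table of $F_\sigma$ has $M=\lambda^t$ bits. It is pseudorandom, by a hybrid argument over the polynomially many inner nodes of the tree.

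The bit $F_\sigma(u)$ is a function of the seed bits at $K=\kappa^t$ positions, not necessarily distinct. These positions, and the truth table of the function, are found from $u$ by a constant number of lookups in the description of $G$, which has $\lambda^2$ entries. Hence a circuit with $O(\lambda^3)$ binary gates, independent of $\sigma$, computes from $u$

- bits $A_{j,v}$, equal to 1 exactly when the $j$-th position is $v$,
- bits $T_b$, for $b\in\{0,1\}^K$, forming the truth table.

Let $z(u)$ list the values of all inputs and gates of this circuit. In the corresponding variables put
$$f_\sigma=(\text{some gate has a wrong value})\ \vee\ \bigvee_{b\in\{0,1\}^K}\Big(T_b\wedge\bigwedge_{j\le K}\ \bigwedge_{v:\,\sigma_v\ne b_j}\neg A_{j,v}\Big).$$
Then $f_\sigma(z(u))=F_\sigma(u)$, and $f_\sigma=1$ at all other points. For each fixed $t$ and large $\lambda$, this is a DNF of size at most $\lambda^4$.

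Suppose the class is learnable. Let $U$ be uniform on the $M$ points $z(u)$, and let $h=4L$. By (C3), the time bound of the learner on $c_{f_\sigma}$ is at most $\lambda^a$ for large $\lambda$, where the integer $a$ does not depend on $t$. Choose $t=a+1$.

Given a string $y$ of $M$ bits, run the learner in the context $D_U$ for $\lambda^a$ steps. Answer 1 to $q$ exactly when $\tau(q)\ne *$ and no $z(u)$ with $y_u=0$ satisfies $\tau(q)$. Accept if the learner outputs a hypothesis whose value on $e(z(u))$ is $y_u$ for at least three quarters of all $u$. This test takes polynomial time, given the description of $G$.

If $y$ is the table of $F_\sigma$, all answers are correct by (C2), and we accept with probability at least $3/4$. If $y$ is uniform, a fixed hypothesis passes with probability at most $e^{-M/8}$, by Hoeffding's inequality. There are only $2^{O(\lambda^a)}$ possible outputs, so we accept with probability $o(1)$. This contradicts pseudorandomness.

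q.e.d.

For degree 1 the traces are terms, and the oracle is Valiant's: it tells whether a term implies the unknown formula. Such **implicant queries** also simulate subset queries with arbitrary DNF formulae, including counterexamples, which can be found one variable at a time. In this case we can reduce the oracle to membership queries. The statement refers to the usual PAC model, with arbitrary distributions and arbitrary efficiently evaluable hypotheses.

**Theorem 3**: DNF is PAC learnable in polynomial time with implicant queries if and only if it is PAC learnable in polynomial time with membership queries. Both hold if some learnable class contains an effective cube of degree 1.

**Proof**: A learner for such a class, run in the context $D_U$ with $h=10L/\varepsilon$, learns DNF under $U$ to error $\varepsilon$ with implicant queries. Also, a membership query is an implicant query. So it remains to replace implicant queries by membership queries.

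Suppose an algorithm with implicant queries achieves error $\varepsilon$ with probability $0.9$ in time $(S/\varepsilon)^a$, where $S$ bounds the number of variables plus the size of the target. We want to learn a DNF $f(x)$ with $n$ variables and size $s$. By standard reductions [15], we may assume that $s$ is known and aim for success probability $0.8$. Put $\theta=2^{-2a-2}$ and $\eta=\theta/4$.

We use two objects that can be constructed in polynomial time. The first is a list of linear forms $\ell_1,\dots,\ell_m$ on $\mathbb F_2^n$ such that, for every $x\ne0$, the average of $(-1)^{\ell_i(x)}$ over $i$ is at most $\eta/2$ in absolute value [19]. By repeating the list we make $m$ a square. The second is a $d$-regular multigraph on $V=\{1,\dots,m\}$, with $d$ constant, whose nontrivial eigenvalues are at most $\theta d/2$ in absolute value. A power of the Margulis graph will do [16].

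Call $Z\subseteq V$ *closed* if it contains every vertex that has at least $\theta d$ edges into $Z$. Every set has a least closed superset, its closure. We record three facts.

a) *A closed set $Z\ne V$ has at most $2\theta m$ elements.* At most $\theta d|V\setminus Z|$ edges leave $Z$. By the eigenvalue bound, at least $(1-\theta/2)d|Z||V\setminus Z|/m$ do.

b) *If the closure of $A$ is $V$, then $|A|\ge\eta m$.* The empty set is closed, so we may assume $0<|A|\le m/2$. Add forced vertices one at a time until we have a set $Z$ of size $2|A|$. It spans at least $\theta d|A|$ edges, so its average inner degree is at least $\theta d$. By the expander mixing lemma this average is at most $d|Z|/m+\theta d/2$. Hence $|Z|\ge\theta m/2$.

c) *The common kernel $N$ of $\eta m$ or more of the forms has at most $2/\eta$ elements.* The average of $(-1)^{\ell_i(x)}$ over $x\in N$ and $i\in V$ is the fraction of forms that vanish on $N$, so it is at least $\eta$. It is also at most $1/|N|+\eta/2$.

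We now enlarge the set of variables. To $x$ we add the partial sums that compute each $\ell_i(x)$, and two variables $y_{i,0},y_{i,1}$ for each vertex $i$. A vertex is *lit* if $y_{i,0}\vee y_{i,1}$. A point is *legal* if

- the partial sums are correct,
- $y_{i,b}=1$ only when the final sum for $\ell_i$ equals $b$,
- the set of lit vertices is closed.

These are polynomially many conditions on a constant number of variables each. Thus the illegal points have a DNF of polynomial size. A legal point is determined by $x$ and its closed set $Z$ of lit vertices, and we denote it by $\langle x,Z\rangle$. For fixed $Z$, each of its coordinates is an affine function of $x$.

For a list $I$ of $w$ vertices define
$$f_I=(\text{illegal})\ \vee\ \Big(f(x)\wedge\bigwedge_{i\in I}(y_{i,0}\vee y_{i,1})\Big).$$
Multiplying out, we get a DNF with $S\le B\,2^w$, where $B$ is polynomial in $n+s$ and independent of $w$. Let $W=2^w$ be the least power of two with $W\ge\max(10,B/\varepsilon)$. The time bound of the given algorithm on $f_I$ is then at most $W^{2a}$.

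Run the algorithm for $W^{2a}$ steps. Present an example $x$ as $\langle x,V\rangle$, with the same label, which is correct for every $I$. Given a query term $q$, let $A$ be the set of vertices $i$ for which $y_{i,0}$ or $y_{i,1}$ occurs unnegated in $q$, and let $Z$ be the closure of $A$. By Gaussian elimination compute the affine space
$$X=\{x:\ \langle x,Z\rangle\text{ satisfies }q\}.$$
If a legal point $\langle x,Z'\rangle$ satisfies $q$, then $Z'\supseteq Z$. Moreover $x\in X$, because switching off vertices outside $A$ falsifies no literal of $q$. We answer as follows.

i) If $X$ is empty, answer 1. This is correct, since all solutions of $q$ are illegal.

ii) If $X$ is nonempty and $Z=V$, the legal solutions of $q$ are exactly the points $\langle x,V\rangle$ with $x\in X$. Each $\ell_i$ with $i\in A$ is constant on $X$, so $|X|\le2/\eta$ by b) and c). Use membership queries, and answer 1 exactly when $f=1$ on $X$. This is correct.

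iii) If $X$ is nonempty and $Z\ne V$, answer 0. This is correct unless all vertices of $I$ lie in $Z$.

The simulation never uses $I$. For the analysis, let $I$ consist of independent uniform vertices. By a), each answer is wrong for $f_I$ with probability at most $(2\theta)^w=W^{-2a-1}$. So the simulation agrees with a true run on $f_I$ except with probability $1/W\le0.1$. With probability at least $0.8$ it therefore yields a hypothesis $H$ such that $x\mapsto H(\langle x,V\rangle)$ has error at most $\varepsilon$. The time is polynomial in $n$, $s$ and $1/\varepsilon$.

q.e.d.

Together with [3], Theorem 3 shows that if non-uniform one-way functions exist, then DNF is either learnable from examples alone or not learnable even with implicant queries.

It remains to find out which classes contain the cube.

## 3. Completeness within predicate logic

**Context**: Let $\mathfrak A$ be a nonempty structure with finitely many relations, of arities between 1 and $r$. Its elements are words, and its domain and relations are decidable in polynomial time. Equality may or may not be among the relations. We have further predicate symbols of every arity $n$, with at least one name for each $n$ computable in time polynomial in $n$. The objects are the ground atoms $P(\bar a)$, where $P$ is such a symbol and $\bar a$ is a tuple of elements.

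**Concept**: A constrained unit clause has the form $P\leftarrow B$, where $P$ has arity $n$ and the body $B$ is a set of atoms of $\mathfrak A$ in the variables $x_1,\dots,x_n$. Its extension consists of the $P(\bar a)$ such that $\bar a$ satisfies $B$. A concept of $C(\mathfrak A)$ is a finite set of clauses, and its extension is the union of theirs. The admissible queries are the clauses and the objects. A whole concept can be tested for inclusion one clause at a time.

We call $\mathfrak A$ **tractable** if one can decide in polynomial time whether a body is satisfiable and whether it entails a given atom.

One failure of convexity supplies a Boolean choice. The difficulty is that a query also covers tuples that encode no point of the cube, and these might leak information. The clauses of type (b) below prevent this.

**Lemma 1**: If $\mathfrak A$ is not convex, then $C(\mathfrak A)$ contains the cube with degree $r$. The cube is effective if $\mathfrak A$ is tractable.

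**Proof**: Let the conjunction $\varphi(\bar x)$ entail $\alpha_0(\bar x)\vee\dots\vee\alpha_t(\bar x)$, but no single $\alpha_j$. Delete disjuncts until none is redundant. At least two remain. For $b=0,1$ there is then a tuple $\bar u_b$ that satisfies $\varphi$ and $\alpha_b$, and no other $\alpha_j$. By adding dummy variables and replacing the two tuples with $\bar u_0\bar u_1$ and $\bar u_1\bar u_0$, we may assume that they have the same size.

Take $n$ disjoint blocks of variables $\bar x_1,\dots,\bar x_n$ and a predicate symbol $P$ of the corresponding arity. Put
$$e(z)=P(\bar u_{z_1},\dots,\bar u_{z_n}),\qquad \Phi=\bigwedge_{i\le n}\varphi(\bar x_i).$$
The truth value of an atom at $e(z)$ depends only on the bits $z_i$ of the blocks that it mentions, and there are at most $r$ of these. In particular, $\alpha_b(\bar x_i)$ holds at $e(z)$ if and only if $z_i=b$.

All clauses of $c_f$ have head $P$. Their bodies are:

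(a) $\Phi\wedge\alpha_j(\bar x_i)$, for every $i$ and every $j\ge2$.

(b) $\Phi\wedge\beta\wedge\bigwedge_{i\in J}\alpha_{\zeta_i}(\bar x_i)$, for every atom $\beta$ and every $\zeta\in\{0,1\}^J$ such that $\beta$ is false at the points $e(z)$ with $z$ extending $\zeta$. Here $J$ is the set of blocks mentioned by $\beta$.

(c) $\Phi\wedge\bigwedge\alpha_b(\bar x_i)$, for every term of $f$, the conjunction ranging over the literals "$z_i=b$" of the term.

There are $O(n^r)$ clauses of types (a) and (b), so (C3) holds. None of them covers an $e(z)$, so (C1) holds.

Call a tuple $\bar a$ *regular* if it satisfies $\Phi$ but no body of type (a) or (b). By (a), each block of a regular tuple satisfies $\alpha_0$ or $\alpha_1$. By (b), applied to $\beta=\alpha_1(\bar x_i)$ and $\zeta_i=0$, it does not satisfy both. Thus $\bar a$ determines a point $z(\bar a)$. From (c) and (b), respectively, we obtain:

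(1) $P(\bar a)\in\mathrm{ext}(c_f)$ if and only if $f(z(\bar a))=1$.

(2) Every atom true at $\bar a$ is true at $e(z(\bar a))$.

We define the traces, beginning with objects. The trace of $P(\bar a)$ is $*$ if $\bar a$ violates $\Phi$. It is the term describing $z(\bar a)$ if $\bar a$ is regular, and *false* in the remaining case. An object with another predicate symbol has trace $*$. In each case (C2) holds, using (1).

A clause with another head has trace $*$ if its body is satisfiable, and *false* otherwise. A clause $P\leftarrow B$ has trace $*$ if $B$ does not entail $\Phi$. Again (C2) holds, since every object in $\mathrm{ext}(c_f)$ has head $P$ and satisfies $\Phi$.

Finally, suppose that $B$ entails $\Phi$. Let the trace of $P\leftarrow B$ say that $B$ holds at $e(z)$. This is an $r$-CNF in $z$. If the clause is included in $c_f$, the trace implies $f$ by (C1). If it is not included, take $\bar a$ satisfying $B$ with $P(\bar a)\notin\mathrm{ext}(c_f)$. This tuple is regular. The point $z(\bar a)$ falsifies $f$ by (1), and satisfies the trace by (2). This proves (C2).

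The only steps in computing $\tau$ that are not plainly polynomial are the tests for satisfiability and for entailment of $\Phi$.

q.e.d.

For the convex case we use Frandsen's scheme, with a stopping rule in the style of [1]. Let $\Delta(\bar a)$ be the set of all atoms in $x_1,\dots,x_n$ that are true at $\bar a$. Least general generalisation is now intersection of bodies.

**Algorithm 1**:

```
begin
   H := ∅;  j := 0;  T := 0
   repeat
      P(a) := example(2h);  T := T + 1
      if oracle(P(a)) and P(a) ∉ ext(H) then
         if some clause P ← B of H has oracle(P ← B ∩ Δ(a)) then
            replace one such clause by P ← B ∩ Δ(a)
         else
            add P ← Δ(a) to H
         j := j + 1;  T := 0
   until T ≥ 2h(j + 1 + ln h)
   output H
end
```

We may now state the completeness result.

**Theorem 4**: For every structure $\mathfrak A$ as above, the following are equivalent.

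i) $\mathfrak A$ is convex.

ii) The universal theory of $\mathfrak A$ is axiomatised by universal Horn sentences.

iii) $C(\mathfrak A)$ is soundly learnable by Algorithm 1.

iv) $C(\mathfrak A)$ has a sound learner that makes polynomially many oracle calls, with no bound on time or on the number of examples.

Suppose in addition that $\mathfrak A$ is tractable and Assumption G holds. Alternatively, suppose that all relations of $\mathfrak A$ are unary and DNF is not PAC learnable in polynomial time with membership queries. In either case these conditions are also equivalent to

v) $C(\mathfrak A)$ is learnable.

**Proof**: The equivalence of i) and ii) goes back to McKinsey [18]. Convexity says that every universally true clause has a true Horn subclause, which gives ii). Conversely, under ii) the universal theory holds in all direct powers of $\mathfrak A$. If $\varphi$ entails none of $\alpha_0,\dots,\alpha_t$, the separate counterexamples combine into one counterexample in $\mathfrak A^{t+1}$ to the entailment of their disjunction. So that entailment fails in $\mathfrak A$ too.

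Clearly iii) implies iv) and v). Lemma 1 and Theorem 1 show that iv) implies i). Lemma 1 with Theorem 2 or Theorem 3 shows that v) implies i) under the respective hypotheses. Here we use that a structure with unary relations is tractable, since each variable can be treated separately.

It remains to derive iii) from i). Let the target have $d$ clauses. The hypothesis $H$ is always sound: a replacement is approved by the oracle, and a new body $\Delta(\bar a)$ contains the body of a target clause that covers $P(\bar a)$.

We claim that every clause $P\leftarrow B$ of $H$ contains the body of some target clause with head $P$. The body $B$ is an intersection of sets $\Delta(\bar a)$. So it is satisfiable, and it contains every atom in $x_1,\dots,x_n$ that it entails. If the claim fails, choose an atom outside $B$ from each target clause with head $P$. By soundness there is at least one such clause, and $B$ entails the disjunction of the chosen atoms. It entails none of them, contradicting convexity.

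Next, two clauses of $H$ with head $P$ never contain the body $B_0$ of the same target clause with head $P$. Suppose they do, and consider the moment when the later one was created from $\bar a$. Bodies only shrink, so both $\Delta(\bar a)$ and the body $B$ that the earlier clause had at that moment contain $B_0$. The oracle would then have approved $P\leftarrow B\cap\Delta(\bar a)$, and no clause would have been added.

Thus $H$ has at most $d$ clauses. Each starts with $O(n^r)$ atoms, where $n$ is at most the size of the target. Each replacement removes an atom, since the example was not covered. So $j$ never exceeds $O(dn^r)$. Examples have size at most $p(2h)$, and hence the running time is polynomial.

If the hypothesis at stage $j$ has error above $1/h$, then each call of example$(2h)$ yields an uncovered instance with probability at least $1/(2h)$. The algorithm then stops at that stage with probability at most $e^{-(j+1)}/h$. The sum over $j\ge0$ is less than $1/h$.

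q.e.d.

The criterion is easy to apply. All structures in the following table are tractable.

| Convex | Not convex |
|---|---|
| $\{0,1\}$ with $x=1$ (monotone DNF) | $\{0,1\}$ with $x=0$ and $x=1$ (DNF) |
| an infinite set with equality | a finite set of two or more elements with equality |
| $\mathbb Q$ with $x+y=z$ and $x=1$ | a finite field with $x+y=z$ and $x=1$ |
| finite sets of integers with $\subseteq$ | $\mathbb Q$ with $\le$ |

For instance, an affine space over $\mathbb Q$ is never a finite union of proper affine subspaces, whereas $x\le y\vee y\le x$ is a valid disjunction with no valid disjunct.

Tractability cannot be omitted from the second part of Theorem 4. If satisfiability is hard, a learner that is allowed false positives can make the oracle do its computing. For finite structures with equality this gives a complete classification, which reverses the usual dichotomy for constraint satisfaction.

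**Theorem 5**: Let $\mathfrak A$ be finite, with at least two elements and with equality among its relations. Then $C(\mathfrak A)$ is not soundly learnable. It is learnable if satisfiability of bodies is NP-complete. Under Assumption G it is learnable in no other case.

**Proof**: The empty conjunction entails that two of $|\mathfrak A|+1$ variables are equal, so $\mathfrak A$ is not convex. This gives the first statement. By the theorem of Bulatov [7] and Zhuk [26], satisfiability over a finite structure is in P or NP-complete.

Suppose it is in P. In Lemma 1 we can take $\varphi$ empty, so entailment of $\Phi$ is trivial and the cube is effective. Theorem 2 applies.

Suppose it is NP-complete. If $s\ge\mathrm{size}(c)$, no predicate of arity above $s$ occurs in $c$. The oracle approves a clause with such a head exactly when its body is unsatisfiable, and so it serves as an oracle for NP. The learner labels a sample of polynomial size, and finds a consistent concept of size at most $s$ by prefix search. As there are $2^{O(s)}$ candidates, this concept has small error with high probability. Since $\mathrm{size}(c)$ is unknown, the learner tries $s=1,2,4,\dots$ and tests each candidate on fresh examples, as in [15].

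q.e.d.

Thus, under Assumption G, the class over a set with the relations $=$ and $\ne$ is learnable when the set has three elements, and unlearnable when it has two.

We return finally to Frandsen's own class. Its concepts are finite sets of atoms $P(t_1,\dots,t_n)$, whose terms are built from variables and a set $F$ of function symbols. The extension is the set of ground instances, and the queries are atoms. As before, predicate symbols of all arities are available. In [11] the set $F$ is infinite, and the class is soundly learnable.

**Theorem 6**: If $F$ is finite and there are at least two ground terms, then this class is not soundly learnable. Under Assumption G it is not learnable.

**Proof**: We exhibit an effective cube of degree 2. Fix distinct ground terms $u_0,u_1$ and a predicate symbol $P$ with $n$ pairs of arguments. In $e(z)$ the $i$-th pair is $(u_{z_i},u_{1-z_i})$.

Cut every ground term at a fixed depth exceeding the depths of $u_0$ and $u_1$, and replace the removed subterms by distinct variables. Since $F$ is finite, only finitely many patterns arise, up to renaming. Those different from $u_0$ and $u_1$ cover exactly the ground terms different from $u_0$ and $u_1$. Let $c_f$ consist of the following atoms, with fresh variables in all unspecified places:

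- the atoms with one of these patterns in one argument,
- the atoms with $(u_0,u_0)$ or $(u_1,u_1)$ in one pair,
- for each satisfiable term of $f$, the atom with $(u_b,u_{1-b})$ in pair $i$ for each literal "$z_i=b$" of the term.

The objects with predicate $P$ outside $\mathrm{ext}(c_f)$ are exactly the $e(z)$ with $f(z)=0$. A query with another predicate has trace $*$. For a query $q$ with predicate $P$, let the trace say that $e(z)$ is an instance of $q$. An atom matches a ground atom if and only if every two of its arguments can be matched simultaneously. Hence the trace is a 2-CNF, computable in polynomial time. Conditions (C1)–(C3) hold, and Theorems 1 and 2 apply.

q.e.d.

## 4. Further work

Our characterisation covers clauses without local variables over finitely many relations. It does not cover every conceivable class of concepts. Local variables would be the natural next step towards the PROLOG programs that Frandsen had in mind. Their traces need not have bounded degree, so (†) would have to be replaced, perhaps by a statement about the polymorphisms of the structure.

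One may also ask whether Assumption G can always be replaced by the hardness of DNF, as it can for unary relations. The proof of Theorem 3 relies on deciding whether a query has a legal solution, and we do not know how to do so for traces of degree 2.

Finally, Theorem 1 gives a very small exponent $\varepsilon$, which depends on the arities of the relations. We do not know whether one exponent serves for all non-convex structures.
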